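# A Direct Proof of the Gao–Feng Existence Theorem for Generalized Vector Quasi-variational-like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the existence theorem of Gao and Feng for generalized vector quasi-variational-like inequalities. The domain is an increasing union of a sequence of compact convex sets. The constraint mapping has nonempty convex values, compactly open lower sections and a closed set of fixed points, and the other data satisfy upper semicontinuity, diagonal convexity and escaping sequence conditions. The only theorem quoted in the proof is Brouwer's, which is applied once, on a simplex. No maximal element theorem, convex hull mapping or limit of a net is needed. The same argument proves the second existence theorem of Gao and Feng and shows that several of their hypotheses can be omitted.

**Key words:** generalized vector quasi-variational-like inequality, Brouwer fixed point theorem, escaping sequence, diagonal convexity

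**2000 MR subject classification:** 49J40, 54C60

## 1 Introduction

The theory of vector variational inequalities began with the finite-dimensional work of Giannessi [1]. Existence results for variational-like and quasi-variational-like versions were later obtained by Ding [2], Peng and Rong [3], Peng and Yang [4] and Xiao *et al.* [5], among others. Gao and Feng [6, Theorem 3.1] treated a problem containing those of [3] and [5], on a possibly noncompact domain and without monotonicity. Their proof, the only one of this theorem known to us, rests on four quoted results: a closed graph lemma, a subnet lemma, a lemma on lower sections of convex hulls, and a maximal element theorem with escaping sequences from [7]. The last of these contains all the work of producing a solution.

In this paper we prove the theorem without any of the four. The hypothesis on the ordering cones allows the moving cone to be replaced locally by a fixed one, which removes the nets and the closed graph lemma. If there is no solution, the escaping sequence condition reduces the problem to one finite open cover of one compact convex set. Brouwer's theorem then gives a contradiction, with no need to convexify a mapping.

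The ingredients have the following sources. The covering sets are the lower sections of the auxiliary mapping of [6] with the convex hull left out. Sets of the same form as their complements appear in Luc's treatment of variational relations [8]. Step 2 below is a covering version of the usual escaping sequence argument (see [7], [9]). Step 3 uses the classical deduction from Brouwer's theorem of the Knaster–Kuratowski–Mazurkiewicz lemma and of Browder's fixed point theorem (see [9–11]). Patriche [12, proof of Theorem 3] uses a local inclusion of cones when the open-valued mapping $x\mapsto Z\setminus(-C(x))$ is upper semicontinuous, in which case the inclusion is immediate. Lemma 2.1 obtains it for the closed-valued mapping of [6] by scaling; see also Eichfelder [13] on the restrictiveness of upper semicontinuity for cone-valued mappings. Our contribution is to combine these observations into a complete elementary proof.

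## 2 Preliminaries

Let $E$ and $Z$ be real topological vector spaces and $X$ a nonempty convex subset of $E$. The space $L(E,Z)$ of continuous linear operators may carry any topology, for example the $\sigma$-topology used in [6]. For $l\in L(E,Z)$, $S\subseteq L(E,Z)$ and $u\in E$, write $\langle l,u\rangle=l(u)$ and $\langle S,u\rangle=\{l(u):l\in S\}$.

The data are a mapping $\eta:X\times X\to E$ and set-valued mappings
$$D:X\to2^X,\quad T:X\to 2^{L(E,Z)},\quad A:L(E,Z)\to2^{L(E,Z)},\quad H:X\times X\to 2^Z,\quad C:X\to2^Z.$$
As usual, and as is implicit in [6], these have nonempty values. Throughout, each $C(x)$ is a closed convex cone with nonempty interior. Put
$$V(x)=-\operatorname{int}C(x),\qquad M(x)=Z\setminus V(x),\qquad F_y(s,x)=\langle As,\eta(y,x)\rangle+H(x,y).$$
The set $V(x)$ is open and convex, and $tV(x)=V(x)$ for $t>0$. Also $V(x)-C(x)\subseteq V(x)$, since the left side is an open subset of $-C(x)$.

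The generalized vector quasi-variational-like inequality problem (GVQVLIP) of [6] asks for a point $\bar x\in X$ with $\bar x\in D(\bar x)$ such that each $y\in D(\bar x)$ admits some $\bar s\in T(\bar x)$ with
$$F_y(\bar s,\bar x)\nsubseteq V(\bar x).\tag{2.1}$$

A set-valued mapping $S$ between topological spaces is *upper semicontinuous* if $\{x:S(x)\subseteq G\}$ is open whenever $G$ is open. A subset of $X$ is *compactly open* if its intersection with every compact $K\subseteq X$ is open in $K$. The *lower sections* of $D$ are the sets $D^{-1}(y)=\{x\in X:y\in D(x)\}$.

**Definition 2.1** (see [5], [6]) *The mapping $H$ is generalized vector $0$-diagonally convex in the second argument if*
$$\sum_{i=1}^r\alpha_iH(x,y_i)\nsubseteq V(x)$$
*for every finite set $\{y_1,\dots,y_r\}\subseteq X$ and every convex combination $x=\sum_{i=1}^r\alpha_iy_i$.*

**Definition 2.2** (see [7], [9]) *Let $X=\bigcup_{n=1}^\infty X_n$, with $X_1\subseteq X_2\subseteq\cdots$ nonempty and compact. A sequence $\{x_n\}$ in $X$ is escaping if, for each $k$, we have $x_n\notin X_k$ for all sufficiently large $n$.*

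In [6, Definition 2.2] the point and the set carry the same index. This is a misprint: it would make condition $(\mathrm A_1)$ below vacuous, and the inequality $y-\bar x\ge0$ for all $y\in\mathbb R$ would be a counterexample to the theorem.

**Lemma 2.1** *If $M$ is upper semicontinuous, then each $x_0\in X$ has a neighborhood $N$ such that $V(x_0)\subseteq V(x)$ for all $x\in N$.*

*Proof.* Fix $e\in V(x_0)$. The closed set $Q=e-C(x_0)$ lies in $V(x_0)$, so $Z\setminus Q$ is an open set containing $M(x_0)$. Hence $Q\subseteq V(x)$ for all $x$ in some neighborhood $N$ of $x_0$. Let $v\in V(x_0)$. Since $V(x_0)$ is open, $v-te\in-C(x_0)$ for some $t>0$. Thus $v\in tQ\subseteq tV(x)=V(x)$ for all $x\in N$. ∎

**Lemma 2.2** (Brouwer [14]) *Every continuous mapping of the simplex $\Delta=\{\lambda\in\mathbb R^r:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$ into itself has a fixed point.*

## 3 Existence Results

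We now prove both existence theorems of [6], in the setting of Section 2.

**Theorem 3.1** *Let $X=\bigcup_{n=1}^\infty X_n$, where $X_1\subseteq X_2\subseteq\cdots$ are nonempty compact convex sets. Assume that*

(i) *$D$ has nonempty convex values and compactly open lower sections, and $W=\{x\in X:x\in D(x)\}$ is closed in $X$;*

(ii) *$M$ is upper semicontinuous;*

(iii) *$T$ is upper semicontinuous with compact values, and $F_y$ is upper semicontinuous on $L(E,Z)\times X$ for each $y\in X$;*

(iv) *$H$ is generalized vector $0$-diagonally convex in the second argument, $\eta$ is affine in the first argument, and $\eta(x,x)=0$ for all $x\in X$;*

$(\mathrm A_1)$ *every escaping sequence $\{x_n\}$ with $x_n\in X_n$ for all $n$ admits an index $m$ and a point $z_m\in D(x_m)\cap X_m$ such that $F_{z_m}(s,x_m)\subseteq V(x_m)$ for all $s\in T(x_m)$.*

*Then GVQVLIP is solvable.*

*Proof.* For $y\in X$ put
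$$B_y=\{x\in X:F_y(s,x)\subseteq V(x)\text{ for all }s\in T(x)\},\qquad U_y=D^{-1}(y)\cap\big(B_y\cup(X\setminus W)\big).$$
Suppose that there is no solution. Then the sets $U_y$ cover $X$. Indeed, a point $x\notin W$ lies in $U_y$ for any $y\in D(x)$. A point $x\in W$, not being a solution, lies in $B_y$ for some $y\in D(x)$, and hence in $U_y$.

*Step 1. Each $U_y$ is compactly open.* By (i), it suffices to show that $B_y$ is open. Let $x_0\in B_y$. By (iii), the set
$$O=\{(s,x):F_y(s,x)\subseteq V(x_0)\}$$
is open and contains the compact set $T(x_0)\times\{x_0\}$. Cover the latter by finitely many open rectangles $G_j\times N_j\subseteq O$ with $x_0\in N_j$. For all $x$ in some neighborhood of $x_0$ we have, by (iii) and Lemma 2.1,
$$x\in\bigcap_jN_j,\qquad T(x)\subseteq\bigcup_jG_j,\qquad V(x_0)\subseteq V(x).$$
For such $x$ and every $s\in T(x)$, it follows that $F_y(s,x)\subseteq V(x_0)\subseteq V(x)$. So this neighborhood lies in $B_y$.

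*Step 2. Some $X_n$ is covered by the sets $U_y$ with $y\in X_n$.* Otherwise, choose for every $n$ a point
$$x_n\in X_n\setminus\bigcup_{y\in X_n}U_y.\tag{3.1}$$
Given $k$, finitely many of the $U_y$ cover $X_k$, by Step 1. Their indices $y$ all lie in $X_n$ when $n$ is large, and then $x_n\notin X_k$. Thus $\{x_n\}$ is escaping. Now $(\mathrm A_1)$ gives $z_m\in X_m$ with $x_m\in U_{z_m}$, contrary to (3.1).

*Step 3. The contradiction.* By Steps 1 and 2, there are an index $n$ and distinct points $y_1,\dots,y_r\in X_n$ such that $U_{y_1},\dots,U_{y_r}$ cover $X_n$. The mapping $p(\lambda)=\sum_i\lambda_iy_i$ is continuous from $\Delta$ into $X_n$. Hence the sets
$$K_i=\{\lambda\in\Delta:p(\lambda)\notin U_{y_i}\},\qquad i=1,\dots,r,$$
are closed and have no common point. Let $d_i(\lambda)$ be the Euclidean distance from $\lambda$ to $K_i$, with $d_i\equiv1$ if $K_i=\emptyset$. These functions are continuous and have a positive sum, so Lemma 2.2 gives $\alpha\in\Delta$ with
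$$\alpha_i=\frac{d_i(\alpha)}{d_1(\alpha)+\cdots+d_r(\alpha)},\qquad i=1,\dots,r.$$

Put $x=p(\alpha)$ and $I=\{i:\alpha_i>0\}$. For $i\in I$ we have $d_i(\alpha)>0$, so $x\in U_{y_i}$, and in particular $y_i\in D(x)$. Since $D(x)$ is convex, $x\in D(x)$, that is, $x\in W$. The definition of $U_{y_i}$ now yields
$$x=\sum_{i\in I}\alpha_iy_i\in\bigcap_{i\in I}B_{y_i}.\tag{3.2}$$

Fix $s\in T(x)$ and $l\in As$. By (iv), $\sum_{i\in I}\alpha_i\eta(y_i,x)=\eta(x,x)=0$. For any choice of $h_i\in H(x,y_i)$, (3.2) and the convexity of $V(x)$ therefore give
$$\sum_{i\in I}\alpha_ih_i=\sum_{i\in I}\alpha_i\big(\langle l,\eta(y_i,x)\rangle+h_i\big)\in V(x).$$
Thus $\sum_{i\in I}\alpha_iH(x,y_i)\subseteq V(x)$, which contradicts the diagonal convexity of $H$. ∎

**Remark 3.1** Theorem 3.1 contains [6, Theorem 3.1] in full. There, upper semicontinuity is imposed on the mapping $(s,x,x')\mapsto\langle As,\eta(y,x)\rangle+H(x',y)$, and setting $x'=x$ gives that of $F_y$. The following hypotheses of [6] were not used: the compactness of the values of this mapping, the Hausdorff property of $E$, the local convexity of $Z$, the pointedness of the cones, and the particular topology of $L(E,Z)$.

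**Remark 3.2** The proof in [6] uses (ii) only to see that $M$ has a closed graph. Our argument also works under that weaker assumption, provided that the $F_y$ have compact values, as they do in [6]. In this case
$$O'=\{(s,x):F_y(s,x)\subseteq V(x)\}$$
is open. To see this, take $(s_0,x_0)\in O'$ and cover $\{x_0\}\times F_y(s_0,x_0)$ by finitely many open rectangles disjoint from the graph of $M$. This gives an open set $G\supseteq F_y(s_0,x_0)$ with $G\subseteq V(x)$ for $x$ near $x_0$. By (iii), $F_y(s,x)\subseteq G$ for $(s,x)$ near $(s_0,x_0)$. Step 1 then runs with $O'$ in place of $O$ and without Lemma 2.1, and the other steps are unchanged.

**Remark 3.3** Theorem 3.1 immediately implies Brouwer's theorem, so every proof of it must use or reprove a result of that strength. The argument is classical (see, for example, [15, Section 4.1]). Given a continuous $f:\Delta\to\Delta$, take $E=\mathbb R^r$, $Z=\mathbb R$ and
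$$X_n=D(x)=\Delta,\quad C(x)=[0,\infty),\quad T(x)=\{x-f(x)\},\quad As=\{s\},\quad \eta(y,x)=y-x,\quad H\equiv\{0\}.$$
Conditions (i)–(iv) hold and there are no escaping sequences. A solution satisfies $\langle\bar x-f(\bar x),y-\bar x\rangle\ge0$ for all $y\in\Delta$, and $y=f(\bar x)$ gives $f(\bar x)=\bar x$.

The next result contains [6, Theorem 3.2]. It does not require $\eta$ to be affine in the first argument or to vanish on the diagonal.

**Theorem 3.2** *Assume the hypotheses of Theorem 3.1 other than* (iv). *Suppose that a mapping $R:X\times X\to2^Z$ has the following properties:*

(a) *for all $x,y\in X$, some $s\in T(x)$ satisfies $R(x,y)-F_y(s,x)\subseteq V(x)$;*

(b) *whenever $x$ is a convex combination of $y_1,\dots,y_r\in X$, some $i$ satisfies $R(x,y_i)\nsubseteq V(x)$.*

*Then GVQVLIP is solvable.*

*Proof.* If there is no solution, we obtain (3.2) as before, since (iv) was not used up to that point. For $i\in I$, choose $s\in T(x)$ by applying (a) to $(x,y_i)$, and take $w\in F_{y_i}(s,x)$. By (3.2), $w\in V(x)$, and hence
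$$R(x,y_i)\subseteq w+V(x)\subseteq V(x).$$
This holds for every $i\in I$, contrary to (b). ∎

## References

[1] Giannessi F. Theorems of Alternative, Quadratic Programs and Complementarity Problems. in: Cottle R W, Giannessi F, Lions J L. Variational Inequalities and Complementarity Problems. Chichester: John Wiley and Sons, 1980.

[2] Ding X P. The generalized vector quasi-variational-like inequalities. *Comput. Math. Appl.*, 1999, **37**: 57–67.

[3] Peng J W, Rong W D. Generalized vector quasi-variational-like inequalities without monotonicity and compactness. *J. Math. Res. Exposition*, 2005, **25**: 415–422.

[4] Peng J W, Yang X M. Generalized vector quasi-variational-like inequalities. *J. Inequal. Appl.*, 2006, Article ID 59387.

[5] Xiao G, Fan Z Q, Qi X G. Existence results for generalized nonlinear vector variational-like inequalities with set-valued mapping. *Appl. Math. Lett.*, 2010, **23**: 44–47.

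[6] Gao D P, Feng S Q. Existence of solutions to generalized vector quasi-variational-like inequalities with set-valued mappings. *Commun. Math. Res.*, 2014, **30**(1): 90–96.

[7] Yuan G X Z, Isac G, Tan K K, Yu J. The study of minimax inequalities, abstract economics and applications to variational inequalities and Nash equilibria. *Acta Appl. Math.*, 1998, **54**: 135–166.

[8] Luc D T. An abstract problem in variational analysis. *J. Optim. Theory Appl.*, 2008, **138**: 65–76.

[9] Border K C. Fixed Point Theorems with Applications to Economics and Game Theory. Cambridge: Cambridge University Press, 1985.

[10] Knaster B, Kuratowski C, Mazurkiewicz S. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 1929, **14**: 132–137.

[11] Browder F E. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 1968, **177**: 283–301.

[12] Patriche M. Generalized vector quasi-equilibrium problems involving relaxed continuity of the set-valued maps. arXiv:1605.03051, 2016.

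[13] Eichfelder G. Cone-valued maps in optimization. *Appl. Anal.*, 2012, **91**: 1831–1846.

[14] Brouwer L E J. Über Abbildung von Mannigfaltigkeiten. *Math. Ann.*, 1912, **71**: 97–115.

[15] Gourdel P, Le Van C, Pham N S, Tran Viet C. Hartman–Stampacchia theorem, Gale–Nikaido–Debreu lemma, and Brouwer and Kakutani fixed-point theorems. arXiv:2604.05603, 2026.
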